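\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\allowdisplaybreaks

\title{A staircase law for the insecurity of redundant plaintexts\\ against a quantum adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salzmann and Datta showed that a key whose trace distance from an ideal key tends to one is totally insecure: an eavesdropper can tell which of several uniformly random messages it encrypts. We ask whether this remains true for redundant messages, whose bits are independent and equal to one with a fixed probability $0<p<1/2$. It does for a classical eavesdropper, but not for a quantum one, and we determine the extent of the failure. Consider $\ell$-bit one-time pads at distance at least $1-\ell^{-\beta}$ from ideal, with $\beta>0$ not an integer, and $K=\ell^{o(1)}$ random candidate messages, with $K\to\infty$. The largest value of the eavesdropper's optimal average error probability converges to $(1-2p)^{2\lceil\beta\rceil}$. For a fixed number of candidates, the trace distance forces total insecurity if and only if it approaches one superpolynomially fast. We also show that every hash of an i.i.d.\ source at a rate $R>H(X|E)$ exposes random redundant message sets of any rate below $4p(1-p)(R-H(X|E))$, and that this prefactor is optimal. The main technical result is a noise inequality on the Boolean cube that does not depend on the dimension of the quantum side information.
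\end{abstract}

\section{Introduction}

The quality of a cryptographic key $Z$ is measured by its trace distance from a uniform string that is independent of the system $E$ held by an eavesdropper, Eve. Privacy amplification of an i.i.d.\ source can make this distance vanish at rates below the conditional entropy $H(X|E)$ \cite{RK}. At higher rates the distance tends to one exponentially fast \cite{SD,SGC}. For fidelity-based criteria, the exact exponents of this strong converse are now known \cite{LY,RT}.

Salzmann and Datta \cite[Section 6]{SD} gave the strong converse an operational meaning, which they called \emph{total insecurity}. If the distance is at least $1-c$, and Alice encrypts one of $K\ll1/c$ uniformly random candidate messages, then Eve can identify the message with probability close to one. The length of the key plays no role in this statement.

Uniformly random candidates are incompressible, and any two differ in about half of their positions. Actual plaintexts are redundant and resemble each other much more. In this paper we ask whether a key that is maximally far from ideal can still protect such plaintexts. We study the simplest case, a one-time pad applied to independent biased bits.

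For classical side information, hypercontractivity shows that no protection remains. For quantum side information, the answer depends on how $c$ compares with the key length $\ell$. As $c$ passes through $\ell^{-1},\ell^{-2},\dots$, the best possible protection drops in discrete steps. Between the steps it is asymptotically constant.

The keys that attain these values use familiar states. They are uncoded quantum fingerprints \cite{BCWW} and their higher-degree versions. That such vectors evade the consequences of hypercontractivity is the idea behind the Khot--Vishnoi integrality gap \cite{KV} and the associated Bell violation \cite{BRSW}. Our main work is the converse: no key does better, whatever the dimension and mixedness of Eve's states.

Several related inequalities are known. Matrix-valued hypercontractivity \cite{BRW} gives bounds in terms of the number of Eve's qubits, which is unrestricted here. Hypercontractivity relative to a subalgebra was studied in \cite{BK,BR}, and Bardet and Rouz\'e \cite{BR} showed that it requires a defect term. Mrs.\ Gerber's lemma \cite{WZ} and its quantum variants \cite{HR} concern Eve's average information, which can be unbounded while her error probability stays away from zero. To our knowledge, neither the question above nor the staircase has appeared before.

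\subsection{The setup of encryption with redundant plaintexts}

An $\ell$-bit \emph{key} is a classical-quantum state $\rho_{ZE}=\sum_{z\in\{0,1\}^\ell}\kb z\otimes\rho_z$, where $E$ has arbitrary finite dimension. Its distance from ideal is
\[
\Delta(\rho)=\tfrac12\big\|\rho_{ZE}-2^{-\ell}\,1_Z\otimes\rho_E\big\|_1 .
\]
Throughout, we fix $0<p<1/2$ and write
\[
\lambda=(1-2p)^2 .
\]
A list of $K\ge2$ messages $M_1,\dots,M_K\in\{0,1\}^\ell$ is drawn independently of the key. All its bits are independent and equal to one with probability $p$. Alice chooses an index $a$ uniformly and publishes $Z\oplus M_a$. Eve knows the list and measures $E$ together with the ciphertext.

Let $e_K(\rho)$ be her minimal probability of naming a wrong index, averaged over the list. Thus $e_K(\rho)\to0$ means that her error vanishes for almost all lists. The quantity $e_K(\rho)$ is non-decreasing in $K$, because revealing a wrong index can only help her. The best protection compatible with distance $1-c$ is
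\[
e_K^*(\ell,c)=\sup\big\{e_K(\rho)\ \big|\ \rho\text{ is an $\ell$-bit key},\ \Delta(\rho)\ge1-c\big\},\qquad 2^{-\ell}\le c\le1 .
\]
All entropies and rates are in nats.

\section{Main results}

\begin{itemize}
\item \textbf{The staircase law.} Let $c_\ell=\ell^{-\beta+o(1)}$, where $\beta>0$ is not an integer. If $K_\ell\to\infty$ and $K_\ell=\ell^{o(1)}$, then
\[
\lim_{\ell\to\infty}e^*_{K_\ell}(\ell,c_\ell)=\lambda^{\lceil\beta\rceil}
\]
(Theorem~\ref{thm:stair}). If we only know that $\Delta\to1$, then on sufficiently slowly growing lists Eve succeeds with limiting probability at least $4p(1-p)$, and this value is attained. For two messages we determine the staircase within a factor of two (Proposition~\ref{prop:two}).

\item \textbf{The criterion for total insecurity.} For fixed $K$, we have $e_K^*(\ell,c_\ell)\to0$ if and only if $c_\ell=\ell^{-\omega(1)}$ (Corollary~\ref{cor:iff}). Against a classical adversary, $c_\ell\to0$ suffices (Remark~\ref{rem:classical}). When $c_\ell$ lies between polynomial and exponential decay, we find the leading asymptotics of $\ln e_K^*$ for lists of a suitable growing size (Theorem~\ref{thm:super}).

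\item \textbf{Privacy amplification.} For an i.i.d.\ source and any hash function of rate $R>H(X|E)$, Eve's error is exponentially small on lists of any rate $r<4p(1-p)(R-H(X|E))$. No larger prefactor works for all sources and hash functions (Theorem~\ref{thm:PA}).

\item \textbf{A noise inequality with quantum side information.} We bound the Schatten norms, of order in $(1,2]$, of a positive matrix-valued function under noise, independently of the size of the matrices (Theorem~\ref{thm:noise}). This gives the smooth bound $\lambda^\beta$. The rounding to $\lceil\beta\rceil$ has a separate source: in the limit, Eve's error for messages supported on a random set of positions is governed by an integer-valued random variable.
\end{itemize}

\section{Preliminaries}

\subsection{Matrix-valued functions on the cube}

We work in the algebra of functions from $\{0,1\}^\ell$ to operators on $E$, with trace $\tau(g)=2^{-\ell}\sum_z\Tr g(z)$ and norms $\|g\|_k=\tau(|g|^k)^{1/k}$. This is an algebra of block-diagonal matrices with a multiple of the usual trace, so standard matrix inequalities apply. A \emph{state} is an element $f\ge0$ with $\tau(f)=1$. We write $D(f\|\sigma)=\tau(f(\ln f-\ln\sigma))$, and $\{g>u\}$ for a spectral projection.

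Let $g_m(z)=g(z\oplus m)$. For $S\subset[\ell]$, the map $\sE_S$ averages over the bits in $S$. We abbreviate $\sE_i=\sE_{\{i\}}$ and $\sE=\sE_{[\ell]}$. These are trace-preserving conditional expectations, and $\sE_S\sE_{S'}=\sE_{S\cup S'}$. The noise operator is $\sT g=\bE\,g_M$, where $M$ is one random message.

A key corresponds to the state $f(z)=2^\ell\rho_z$. Then $\Delta(\rho)=\frac12\|f-\sE f\|_1$, and $f_m$ is Eve's state, including the ciphertext, when $m$ is sent. Throughout,
\[
0<s\le\tfrac12,\qquad k=\frac1{1-s}.
\]
For a state $f$ and a trace-preserving conditional expectation $\sF$, H\"older's inequality and its equality case give
\begin{equation}\label{eq:var}
\|\sF f^{1-s}\|_k=\max\big\{\tau(f^{1-s}\omega^s)\ \big|\ \omega=\sF\omega\text{ is a state}\big\}.
\end{equation}

\subsection{Hypothesis testing and random coding}

For $A,B\ge0$ put $\tau(A\wedge B)=\tau(A)-\tau((A-B)_+)$. The inequality of Audenaert et al.\ \cite{Aud} states that
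\begin{equation}\label{eq:Aud}
\tau(A\wedge B)\le\tau(A^{1-s}B^s).
\end{equation}
Cheng's bound on the expected error of a random code \cite[Theorem 1 and its proof]{Che}, applied to the channel $m\mapsto f_m$, reads $e_K(\rho)\le\bE\,\tau(f_M\wedge(K-1)\sT f)$. By \eqref{eq:Aud} and H\"older's inequality,
\begin{equation}\label{eq:code}
e_K(\rho)\le K^s\,\tau\big(\sT(f^{1-s})\,(\sT f)^s\big)\le K^s\,\|\sT f^{1-s}\|_k .
\end{equation}

\begin{lemma}\label{lem:test}
Let $f$ be a state and $0<u\le1$.
\begin{enumerate}
\item[(a)] If $\sF$ is a trace-preserving conditional expectation, $0\le W\le1$ and $\sF W\le u$, then
\[
\|\sF f^{1-s}\|_k\le u^s+\tau(f(1-W))^{1-s}.
\]
\item[(b)] If $f$ is a key with $\Delta\ge1-c$, there is $0\le W\le1$ with $\sE W\le u$ and $\tau(f(1-W))\le5c/u$. Consequently $\|\sE f^{1-s}\|_k\le6c^{s(1-s)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every $\omega$ in \eqref{eq:var} satisfies $\tau(\omega W)=\tau(\omega\,\sF W)\le u$. The claim follows because $\tau(f^{1-s}\omega^s)$ does not decrease under the measurement $\{W,1-W\}$, by data processing for the Petz R\'enyi divergence \cite{Tom}.

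(b) The projection $P=\{f-\sE f>0\}$ satisfies $\tau(f(1-P))+\tau(f\,\sE P)=1-\Delta\le c$. Put $\Pi=\{\sE P\le u\}$ and $W=\Pi P\Pi$. Then $\sE W\le u$, and $\tau(f(1-\Pi))\le c/u$ because $1-\Pi\le\sE P/u$. Hence
\[
\tau(f(1-W))=\tau(f(1-\Pi))+\|(1-P)\Pi\sqrt f\|_2^2\le\frac cu+2c+\frac{2c}u\le\frac{5c}u .
\]
For the last claim, apply (a) with $u=c^{1-s}$.
\end{proof}

\begin{remark}[Classical side information]\label{rem:classical}
Suppose that the $\rho_z$ commute, and let $\vartheta=(1-\lambda)/(1+\lambda)$. In a common eigenbasis, each diagonal entry $h$ of $\sqrt f$ satisfies $\|\sT h\|_2\le\|h\|_{1+\lambda}\le\|h\|_1^\vartheta\|h\|_2^{1-\vartheta}$, by Bonami's inequality \cite[Chapter 9]{OD}. Summing the squares with H\"older's inequality gives $\|\sT\sqrt f\|_2\le\|\sE\sqrt f\|_2^\vartheta$. Thus $\Delta\ge1-c$ implies
\[
e_K(\rho)\le\sqrt K\,(6c^{1/4})^\vartheta
\]
for every key length.
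\end{remark}

\section{A noise inequality with quantum side information}

For $x\in[0,1]$, let $S$ contain each element of $[\ell]$ independently with probability $1-x$, and define
\[
\|g\|_{k,x}=\big(\bE_S\|\sE_Sg\|_k^k\big)^{1/k}.
\]
This is non-decreasing in $x$. It equals $\|\sE g\|_k$ at $x=0$ and $\|g\|_k$ at $x=1$.

\begin{theorem}\label{thm:noise}
Let $g\ge0$ be non-zero, $0<s\le1/2$, $0<\delta\le1$, and $\kappa=(1-s)^2/(1+s\ln(1/\delta))$. Then
\begin{equation}\label{eq:erasure}
\|\sT g\|_k\le\|g\|_{k,\lambda},
\end{equation}
and for all $x\in(0,1]$,
\begin{equation}\label{eq:noise}
\|g\|_{k,x}\le\|g\|_k^{\,x^\kappa}\,\big(e^{2s\delta\ell/\kappa}\,\|\sE g\|_k\big)^{1-x^\kappa}.
\end{equation}
\end{theorem}

By Lemma~\ref{lem:test}(b), a key with $\Delta\ge1-c$ therefore satisfies
\begin{equation}\label{eq:key}
\ln\|f^{1-s}\|_{k,x}\le-(1-x^\kappa)\Big(s(1-s)\ln\frac1c-\ln6-\frac{2s\delta\ell}\kappa\Big).
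\end{equation}

The comparison \eqref{eq:erasure} of noise with erasures follows the pattern of Samorodnitsky's entropy inequality \cite{Sam,PW}. We obtain \eqref{eq:noise} by integrating a logarithmic Sobolev inequality at fixed order, as is done for scalar functions in \cite{PS}. The new ingredient is the following one-bit estimate. It is essential that the coefficient of $\ln(1/\delta)$ in it tends to one as $s\to0$.

\begin{lemma}\label{lem:bit}
For every state $f$, every $i\in[\ell]$ and $0<\delta\le1$,
\[
D(f\|\sE_if)\le\Gamma\,\big(1-\|\sE_if^{1-s}\|_k+2s\delta\big),\qquad\Gamma=\frac{1+s\ln(1/\delta)}{s(1-s)} .
\]
\end{lemma}

\begin{proof}
Let $\omega$ attain the maximum in \eqref{eq:var} for $\sE_i$, and let $f'$ be $f$ with bit $i$ flipped. We take the supremum of $\omega$, $\delta f$ and $\delta f'$ in Olson's spectral order \cite{Ols}:
\[
\Pi_u=\{\omega>u\}\vee\{\delta f>u\}\vee\{\delta f'>u\},\qquad\sigma=\int_0^\infty\Pi_u\,du .
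\]
Here $\vee$ denotes the projection onto the sum of the ranges. The family $\Pi_u$ is decreasing, right-continuous and invariant under the flip. So $\{\sigma>u\}=\Pi_u$ for $u\ge0$, and $\sE_i\sigma=\sigma$. Subadditivity of rank gives $\tau(\sigma)\le1+2\delta$. Moreover $\sigma^s=\int_0^\infty su^{s-1}\Pi_u\,du\ge\omega^s$.

Write the spectral decompositions as $f=\sum_aaP_a$ and $\sigma=\sum_bbP'_b$. Draw $(a,b)$ from the Nussbaum--Szko{\l}a distribution $a\,\tau(P_aP'_b)$ \cite{NS}, and put $Y=\ln(a/b)$. If $b<\delta a$, then $P_a\le\Pi_b$ and hence $P_aP'_b=0$. Therefore $Y\le\ln(1/\delta)$ almost surely, and
\begin{equation}\label{eq:moments}
\bE Y=D(f\|\sigma),\qquad\bE e^{-Y}\le1+2\delta,\qquad\bE e^{-sY}=\tau(f^{1-s}\sigma^s)\ge\|\sE_if^{1-s}\|_k .
\end{equation}

Let $\phi(y)=e^{-y}-1+y\ge0$. We claim that for all real $y$,
\begin{equation}\label{eq:scalar}
s(1-s)\phi(y)\le(1+s\max\{y,0\})\,\big(s\phi(y)-\phi(sy)\big).
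\end{equation}
For $y\le0$ this says $\phi(sy)\le s^2\phi(y)$, which is clear from the power series. For $y>0$ it says $(1+sy)\phi(sy)\le s^2(1+y)\phi(y)$. This holds because $(1+y)\phi(y)/y^2=1-\int_0^1ue^{-uy}\,du$ is increasing.

It follows that $\phi(Y)\le\Gamma\,\big(1-e^{-sY}+s(e^{-Y}-1)\big)$. Taking expectations, and using \eqref{eq:moments} and $s\Gamma\ge1$, we get
\[
D(f\|\sigma)\le\Gamma\big(1-\|\sE_if^{1-s}\|_k\big)+2\delta(s\Gamma-1).
\]
Finally, $D(f\|\sigma)=D(f\|\sE_if)+D(\sE_if\|\sigma)$, and the last term is at least $-\ln\tau(\sigma)\ge-2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We begin with \eqref{eq:erasure}. For Hermitian matrices $A,B$ with $A\pm B\ge0$, we claim that $\Tr(A+\mu B)^k+\Tr(A-\mu B)^k$ is a convex function of $\mu^2\in[0,1]$. For $k=2$ it is affine. For $1<k<2$ we use
\[
y^k=\frac{\sin((k-1)\pi)}\pi\int_0^\infty\Big(\frac yu-1+\frac u{y+u}\Big)u^{k-1}\,du .
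\]
The matrix $C=(A+u)^{-1/2}B(A+u)^{-1/2}$ has norm less than one. The even part in $\mu$ of $\Tr(A+u+\mu B)^{-1}$ is $\sum_{j\ge0}\mu^{2j}\Tr\big((A+u)^{-1}C^{2j}\big)$. Its coefficients are non-negative, which proves the claim.

Now $\sT=\sT_1\cdots\sT_\ell$, where $\sT_ih=\sE_ih+(1-2p)(h-\sE_ih)$. The claim gives
\[
\|\sT_ih\|_k^k\le\lambda\|h\|_k^k+(1-\lambda)\|\sE_ih\|_k^k\qquad\text{for }h\ge0 .
\]
All these maps commute and preserve positivity, so applying the bound for $i=1,\dots,\ell$ proves \eqref{eq:erasure}.

We turn to \eqref{eq:noise}. For any state $f$, the chain rule and data processing give
\[
D(f\|\sE f)=\sum_iD\big(\sE_{[i-1]}f\,\big\|\,\sE_{[i-1]}\sE_if\big)\le\sum_iD(f\|\sE_if).
\]
Monotonicity of the Petz divergences in their order and \eqref{eq:var} give
\[
D(f\|\sE f)\ge-\frac1s\ln\tau\big(f^{1-s}(\sE f)^s\big)\ge-\frac1s\ln\|\sE f^{1-s}\|_k .
\]
Combine these with Lemma~\ref{lem:bit} for $f=h^k/\|h\|_k^k$, where $h\ge0$ is non-zero. Since $1-y\le1-y^k$ on $[0,1]$ and $\kappa=1/(sk\Gamma)$, we obtain
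\begin{equation}\label{eq:LSI}
\sum_i\big(\|h\|_k^k-\|\sE_ih\|_k^k\big)\ge\|h\|_k^k\Big(\kappa\ln\frac{\|h\|_k^k}{\|\sE h\|_k^k}-2s\delta\ell\Big).
\end{equation}
Let $\Psi(x)=\|g\|_{k,x}^k$, which is a positive polynomial on $[0,1]$. We apply \eqref{eq:LSI} to $h=\sE_Sg$, for which $\|\sE h\|_k^k=\Psi(0)$. By convexity of $y\ln y$,
\[
x\Psi'(x)=\bE_S\sum_i\big(\|\sE_Sg\|_k^k-\|\sE_{S\cup\{i\}}g\|_k^k\big)\ge\Psi(x)\Big(\kappa\ln\frac{\Psi(x)}{\Psi(0)}-2s\delta\ell\Big).
\]
So $w(x)=\ln(\Psi(x)/\Psi(0))-2s\delta\ell/\kappa$ satisfies $xw'\ge\kappa w$. Hence $x^{-\kappa}w(x)$ is non-decreasing and $w(x)\le x^\kappa w(1)$. Exponentiating and taking $k$-th roots gives \eqref{eq:noise}, since $k\ge1$.
\end{proof}

\section{Redundant plaintexts after privacy amplification}

We first treat keys produced in the strong converse region of an i.i.d.\ source. Here total insecurity does extend to redundant plaintexts.

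\begin{theorem}\label{thm:PA}
Let $\rho_{XE}$ be a classical-quantum state, $R>H(X|E)$, and
\[
0<r<4p(1-p)\,\big(R-H(X|E)\big).
\]
There is $\gamma>0$ with the following property. For all large $n$, every key $\rho$ obtained from $\rho_{XE}^{\otimes n}$ by a function from $\mathcal X^n$ to $\{0,1\}^\ell$, with $\ell=\lfloor nR/\ln2\rfloor$, satisfies $e_K(\rho)\le e^{-\gamma n}$ for all $K\le e^{nr}$. The statement is false if $4p(1-p)$ is replaced by any larger constant.
\end{theorem}

\begin{proof}
Let $\alpha=1-s$, let $\omega$ be a state on $E^n$, and put $V=\omega^{s/(2\alpha)}$. Each $\rho_z$ is a sum of blocks $\rho_{x^n}$ of $\rho_{XE}^{\otimes n}$. The Araki--Lieb--Thirring inequality and Rotfel'd's inequality $\Tr(A+B)^\alpha\le\Tr A^\alpha+\Tr B^\alpha$ \cite{Bha} give
\[
\sum_z\Tr(\rho_z^\alpha\omega^s)\le\sum_z\Tr(V\rho_zV)^\alpha\le\sum_{x^n}\Tr(V\rho_{x^n}V)^\alpha\le e^{s\widetilde H^\uparrow_\alpha(X^n|E^n)} .
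\]
The last step is the definition of the optimised sandwiched conditional entropy $\widetilde H_\alpha^\uparrow$. This entropy is additive for $\alpha\ge1/2$ and tends to the conditional entropy as $\alpha\to1$ \cite[Chapter 5]{Tom}. By \eqref{eq:var}, $\|\sE f^{1-s}\|_k\le2^{-s\ell}e^{sn\widetilde H^\uparrow_\alpha(X|E)}$. Now \eqref{eq:code} and Theorem~\ref{thm:noise}, with $\delta=s$, yield
\[
\frac1n\ln e_K(\rho)\le s\Big[r-(1-\lambda^\kappa)\Big(R-\widetilde H^\uparrow_{1-s}(X|E)-\frac{2sR}{\kappa\ln2}\Big)\Big]+O(1/n),
\]
uniformly in the hash function. As $s\to0$ we have $\kappa\to1$. Since $1-\lambda=4p(1-p)$, the bracket is negative for small $s$.

For optimality, let $X$ be a uniform bit and let $E$ be a classical copy of $X$ that is flipped with probability $a$. Use the identity hash, so $R=\ln2$ and $H(X|E)=h_2(a)$, where $h_2$ is the binary entropy. Eve effectively receives the message through a binary symmetric channel. By Fano's inequality, her error on lists of rate $r$ can vanish only if $r\le h_2(p+a-2pa)-h_2(a)$. The ratio of this bound to $\ln2-h_2(a)$ tends to $4p(1-p)$ as $a\to1/2$.
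\end{proof}

\section{The staircase law for secure communication}

We now assume nothing about the key except its distance from ideal.

\begin{theorem}\label{thm:stair}
Let $c_\ell\to0$ with $c_\ell=\ell^{-\beta+o(1)}$ for some $\beta\in[0,\infty)$, and put $t=\max\{1,\lceil\beta\rceil\}$. Suppose that $\ln K_\ell=o\big(\min\{\ln\ell,\ln(1/c_\ell)\}\big)$. Then
\begin{equation}\label{eq:stair}
\limsup_{\ell\to\infty}e^*_{K_\ell}(\ell,c_\ell)\le\lambda^t .
\end{equation}
If in addition $K_\ell\to\infty$ and $c_\ell\ge\binom\ell t^{-1}$ for all large $\ell$, then $e^*_{K_\ell}(\ell,c_\ell)\to\lambda^t$. The last condition on $c_\ell$ is automatic unless $\beta$ is a positive integer.
\end{theorem}

\subsection{Keys that protect redundant plaintexts}

For $1\le t\le\ell$, the \emph{fingerprint key of degree $t$} has $Z$ uniform, with Eve holding
\[
\ket{\varphi_z}=\binom\ell t^{-1/2}\sum_{A\subset[\ell],\,|A|=t}\chi_A(z)\ket A,\qquad\chi_A(z)=(-1)^{\sum_{i\in A}z_i}.
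\]

\begin{proposition}\label{prop:finger}
The fingerprint key of degree $t$ has $\Delta=1-\binom\ell t^{-1}$. For every $K\ge2$,
\[
e_K\ge\lambda^t-3\sqrt{\lambda^t/K}\qquad\text{and}\qquad e_K\ge\lambda^{2t}/4 .
\]
\end{proposition}

\begin{proof}
Eve's average state is maximally mixed, which gives $\Delta$. The ciphertext $C=Z\oplus m$ is uniform for every $m$. The reversible operation $\ket A\mapsto\chi_A(C)\ket A$ leaves Eve with $\varphi_m$, independently of $C$. So her task is to discriminate the vectors $\varphi_{M_a}$.

The mean vector $\bar\varphi=\bE\varphi_M=(1-2p)^t\varphi_0$ satisfies $\|\bar\varphi\|^2=\lambda^t$ and $\bE\|\varphi_M-\bar\varphi\|^2=1-\lambda^t$. For any POVM $(\Lambda_a)$, which may depend on the list, Minkowski's inequality gives
\[
\Big(\bE\,\frac1K\sum_a\|\Lambda_a^{1/2}\varphi_{M_a}\|^2\Big)^{1/2}\le\sqrt{1-\lambda^t}+\Big(\bE\,\frac1K\sum_a\|\Lambda_a^{1/2}\bar\varphi\|^2\Big)^{1/2}=\sqrt{1-\lambda^t}+\sqrt{\lambda^t/K}.
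\]
Squaring proves the first bound. The real overlap $G=\langle\varphi_{M_1}|\varphi_{M_2}\rangle$ has mean $\lambda^t$. By Helstrom's formula, $e_K\ge e_2=\frac12\bE\big(1-\sqrt{1-G^2}\big)\ge\frac14\bE G^2\ge\frac14\lambda^{2t}$.
\end{proof}

This proves the lower bound in Theorem~\ref{thm:stair}. One can picture the fingerprint as $t$ particles spread over the positions of the key, each of which misses the message with probability $\lambda$. To prove the upper bound, we find such particles in an arbitrary sequence of keys.

\subsection{Proof of the upper bound}

\begin{proof}[Proof of \eqref{eq:stair}]
Take any keys $f_\ell$ with $\Delta\ge1-c_\ell$, and any free ultrafilter $\cU$ on $\mathbb N$. It suffices to show that $\lim_\cU e_{K_\ell}\le\lambda^t$ for these keys.

Choose $L_\ell\ge K_\ell$ with $L_\ell\to\infty$ and $\ln L_\ell=o(\min\{\ln\ell,\ln(1/c_\ell)\})$. We usually suppress the index $\ell$. For $\theta>0$ put $s=\theta/\ln L$, so that
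\[
L^s=e^\theta,\qquad s\to0,\qquad s\ln\ell\to\infty,\qquad s\ln(1/c)\to\infty .
\]
Define the non-decreasing function
\[
\eta(x)=\liminf_{\theta\to0}\ \lim_\cU\|f^{1-s}\|_{k,x},\qquad x\in[0,1].
\]
By \eqref{eq:code} and \eqref{eq:erasure}, $\lim_\cU e_K\le\eta(\lambda)$. We show that $\eta(\lambda)\le\lambda^t$.

\medskip\noindent\emph{Step 1: a smooth bound.}
Lemma~\ref{lem:test}(b) gives $\eta(0)=0$. For $x>0$, use \eqref{eq:key} with $\delta=1/\ell$. Then $\kappa\sim1/(s\ln\ell)\to0$ and $(1-x^\kappa)/\kappa\to\ln(1/x)$, so the right-hand side of \eqref{eq:key} tends to $\beta\ln x$. Thus
\begin{equation}\label{eq:smooth}
\eta(0)=0,\qquad\eta(x)\le x^\beta\quad(0<x\le1).
\end{equation}

\medskip\noindent\emph{Step 2: random blocks and their projections.}
Fix an integer $N\ge t$, and give the positions independent uniform labels $\xi_1,\dots,\xi_\ell\in[N]$. We enlarge the algebra to matrix-valued functions of $(\xi,z)$ and include the average over $\xi$ in $\tau$. For $J\subset[N]$, let $\sF_J$ average over those bits $z_i$ with $\xi_i\in J$. These are trace-preserving conditional expectations, and
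\[
\sF_J\sF_{J'}=\sF_{J\cup J'},\qquad\|\sF_Jf^{1-s}\|_k=\|f^{1-s}\|_{k,\,1-|J|/N}.
\]

Let $\cH$ be the Hilbert space ultraproduct of these algebras. It consists of the $\|\cdot\|_2$-bounded sequences $y=(y_\ell)$, modulo null vectors, with inner product $\lim_\cU\tau(y_\ell^*y'_\ell)$. Call such a sequence \emph{$J$-dominated with exponent $j$} if, for $\cU$-almost all $\ell$, there is $\omega_\ell$ with
\[
y_\ell y_\ell^*\le\omega_\ell=\sF_J\omega_\ell,\qquad\tau(\omega_\ell)\le L_\ell^{\,j}.
\]
The sequences that are $J$-dominated with some exponent form a linear space, because $(y+y')(y+y')^*\le2yy^*+2y'y'^*$. Let $Q_J$ be the orthogonal projection onto the closure of this space in $\cH$. Clearly $Q_\emptyset=1$, and $Q_J$ decreases as $J$ grows.

These projections can be described by tests. For $u>0$, semidefinite programming duality gives
\begin{equation}\label{eq:sdp}
\gamma_J(y_\ell,u):=\max_{\substack{0\le W\le1\\ \sF_JW\le u}}\tau(Wy_\ell y_\ell^*)=\min_{\omega=\sF_J\omega\ge0}\big[\tau((y_\ell y_\ell^*-\omega)_+)+u\,\tau(\omega)\big].
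\end{equation}
Here $\omega$ is the Lagrange multiplier of the constraint $\sF_JW\le u$, and a small multiple of the identity is strictly feasible. We claim that
\begin{equation}\label{eq:dist}
\|(1-Q_J)y\|^2=\lim_{j\to\infty}\lim_\cU\gamma_J(y_\ell,L^{-j}).
\end{equation}
The limit in $j$ exists by monotonicity.

Suppose $y'$ is $J$-dominated with exponent $j'<j$. Every test $W$ that is feasible for $u=L^{-j}$ satisfies $\|\sqrt Wy'_\ell\|_2^2\le L^{j'-j}\to0$. So the right-hand side of \eqref{eq:dist} is at most $\|y-y'\|^2$. Taking the infimum over $y'$ gives one inequality.

For the other, let $\omega$ be optimal in \eqref{eq:sdp} with $u=L^{-j}$, and put $B=(y_\ell y_\ell^*-\omega)_+$. Then $y_\ell y_\ell^*\le\omega+B$. Douglas' factorisation lemma \cite{Dou}, applied to the row $(\sqrt\omega\ \ \sqrt B)$, gives contractions $b,b'$ with $y_\ell=\sqrt\omega\,b+\sqrt B\,b'$. Hence
\[
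\|y_\ell-\sqrt\omega\,b\|_2^2\le\tau(B)\le\gamma_J(y_\ell,L^{-j}),\qquad\tau(\omega)\le L^j\|y_\ell\|_2^2 .
\]
The sequence $\sqrt\omega\,b$ is therefore bounded and $J$-dominated with exponent $j+1$. This proves \eqref{eq:dist}.

\medskip\noindent\emph{Step 3: the projections commute.}
We show that
\begin{equation}\label{eq:commute}
Q_{J'}Q_J=Q_{J\cup J'} .
\end{equation}
The idea is to average a test and then threshold it, as in the quantum OR lemma \cite{HLM}.

Let $y$ be $J$-dominated by $\omega$ with exponent $j_0$, and let $j>j_0$. Take an optimal test $W$ for $\gamma_{J\cup J'}(y_\ell,L^{-2j})$, and put $\Pi=\{\sF_JW>L^{-j}\}$. Then $\sF_{J'}\Pi\le L^j\,\sF_{J\cup J'}W\le L^{-j}$, so $\Pi$ is feasible for $\gamma_{J'}(y_\ell,L^{-j})$. Both $\Pi$ and $\omega$ are fixed by $\sF_J$, and therefore
\[
\|\sqrt W(1-\Pi)y_\ell\|_2^2\le\tau\big(W(1-\Pi)\omega(1-\Pi)\big)=\tau\big((\sF_JW)(1-\Pi)\omega(1-\Pi)\big)\le L^{j_0-j}.
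\]
It follows that
\[
\gamma_{J\cup J'}(y_\ell,L^{-2j})^{1/2}=\|\sqrt Wy_\ell\|_2\le\|\Pi y_\ell\|_2+o(1)\le\gamma_{J'}(y_\ell,L^{-j})^{1/2}+o(1).
\]
By \eqref{eq:dist}, $\|(1-Q_{J\cup J'})y\|\le\|(1-Q_{J'})y\|$. Since $Q_{J\cup J'}\le Q_{J'}$, this forces $Q_{J'}y=Q_{J\cup J'}y$. Such $y$ are dense in the range of $Q_J$, so $Q_{J'}Q_J=Q_{J\cup J'}Q_J=Q_{J\cup J'}$.

\medskip\noindent\emph{Step 4: the projections compute $\eta$.}
Consider the unit vector $v=(\sqrt{f_\ell})\in\cH$, and abbreviate $\gamma=\gamma_J(\sqrt f,L^{-j})$. We have
\begin{equation}\label{eq:sandwich}
e^{-j\theta}(1-\gamma)\le\|\sF_Jf^{1-s}\|_k\le e^{-j\theta}+(1-\gamma)^{1-s}.
\end{equation}
The upper bound is Lemma~\ref{lem:test}(a) in the enlarged algebra. For the lower bound, an optimal $\omega$ in \eqref{eq:sdp} has $\tau(\omega)\le L^j$. So \eqref{eq:Aud} and \eqref{eq:var} give
\[
1-\gamma\le\tau(f\wedge\omega)\le\tau(f^{1-s}\omega^s)\le L^{js}\|\sF_Jf^{1-s}\|_k .
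\]
Take the limit of \eqref{eq:sandwich} along $\cU$. In the upper bound let $j\to\infty$ with $\theta$ fixed. In the lower bound let $\theta\to0$ first, and then $j\to\infty$. By \eqref{eq:dist},
\begin{equation}\label{eq:eta}
\|Q_Jv\|^2=\eta(1-|J|/N).
\end{equation}

\medskip\noindent\emph{Step 5: rounding up.}
By \eqref{eq:commute}, the projections $1-Q_{\{a\}}$, $a\in[N]$, commute. Measure them jointly in the state $v$, and let $U\subset[N]$ be the random set of labels with outcome one. For $B\subset[N]$, equations \eqref{eq:commute} and \eqref{eq:eta} give
\[
\Pr[U\subset B]=\|Q_{[N]\setminus B}\,v\|^2=\eta(|B|/N).
\]
By inclusion--exclusion, the law of $U$ is invariant under permutations of $[N]$. A union bound over the sets of size $t-1$ gives
\[
\Pr[|U|<t]\le\binom N{t-1}\,\eta\Big(\frac{t-1}N\Big)=:\varepsilon_N .
\]
By \eqref{eq:smooth}, $\varepsilon_N=0$ if $t=1$. If $t\ge2$, then $\varepsilon_N=O(N^{t-1-\beta})\to0$, because $\beta>t-1$.

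Given its size, $U$ is uniformly distributed. A uniform set of size at least $t$ lies in $B$ with probability at most $(|B|/N)^t$. Choosing $|B|=\lceil\lambda N\rceil$, we obtain
\[
\eta(\lambda)\le\eta(|B|/N)\le\varepsilon_N+(\lceil\lambda N\rceil/N)^t .
\]
The function $\eta$ does not depend on $N$, so letting $N\to\infty$ completes the proof.
\end{proof}

\subsection{When insecurity is total}

\begin{corollary}\label{cor:iff}
Fix $K\ge2$. Then $e_K^*(\ell,c_\ell)\to0$ if and only if $\ell^bc_\ell\to0$ for every $b>0$.
\end{corollary}

\begin{proof}
If the condition holds, then $c_\ell\le\ell^{-b}$ eventually, and \eqref{eq:stair} gives $\limsup e_K^*\le\lambda^b$ for every $b>0$. If it fails, there is an integer $t$ with $c_\ell\ge\binom\ell t^{-1}$ for infinitely many $\ell$. For these $\ell$, Proposition~\ref{prop:finger} gives $e_K^*\ge\lambda^{2t}/4$.
\end{proof}

Beyond polynomial decay the steps become negligible on the logarithmic scale. For lists of the following size, fingerprint keys remain optimal on that scale.

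\begin{theorem}\label{thm:super}
Let $b_\ell=\ln(1/c_\ell)$ satisfy $b_\ell/\ln\ell\to\infty$ and $b_\ell/\ell\to0$. Put $t_\ell=b_\ell/\ln(\ell/b_\ell)$ and $K_\ell=\lceil C^{t_\ell}\rceil$, where $C>1/\lambda$ is constant. Then
\[
e^*_{K_\ell}(\ell,c_\ell)=\lambda^{(1+o(1))\,t_\ell}.
\]
\end{theorem}

\begin{proof}
We have $t\to\infty$, and $t'=\lceil t\rceil\le b$ for large $\ell$. Hence $\binom\ell{t'}\ge(\ell/t')^{t'}\ge(\ell/b)^t=1/c$. Since $K\lambda^{t'}\to\infty$, Proposition~\ref{prop:finger} gives $e_K^*\ge(1-o(1))\lambda^{t'}$.

For the upper bound, fix $s$ and take $\delta=t/\ell$. Then $\ln(1/\delta)\sim\ln(\ell/b)\to\infty$, so $\kappa\to0$ and $\kappa sb\sim(1-s)^2t$. By \eqref{eq:code}, \eqref{eq:erasure} and \eqref{eq:key},
\[
\limsup_{\ell\to\infty}\frac1t\ln e_K^*\le s\ln C+\big((1-s)^3-2s\big)\ln\lambda .
\]
Now let $s\to0$.
\end{proof}

\subsection{Two messages}

The steps also appear when Eve only has to distinguish two messages. Here a Fourier argument determines their height within a factor of two.

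\begin{proposition}\label{prop:two}
Let $c_\ell$, $\beta$ and $t$ be as in Theorem~\ref{thm:stair}. Then $\limsup e_2^*(\ell,c_\ell)\le\lambda^{2t}/2$. Moreover, $e_2^*(\ell,c_\ell)\ge\lambda^{2t}/4$ whenever $\ell\ge t$ and $c_\ell\ge\binom\ell t^{-1}$.
\end{proposition}

\begin{proof}
The lower bound is Proposition~\ref{prop:finger}. For the upper bound, take $W$ from Lemma~\ref{lem:test}(b) with $u=c\ln(1/c)$, and put $g=(\sqrt Wf\sqrt W)^{1/2}$. Since $c/u\to0$, the gentle measurement lemma gives $\|f-g^2\|_1\to0$. For every state $\omega=\sE\omega$,
\[
\tau(g\sqrt\omega)\le\|\sqrt\omega\,g\|_1=\|\sqrt\omega\sqrt W\sqrt f\|_1\le\tau(\omega W)^{1/2}\le\sqrt u .
\]
Hence $\|\sE g\|_2^2\le u$.

The function $\Phi(m)=\tau(g\,g_m)=\sum_A\|\hat g(A)\|_2^2\,\chi_A(m)$ takes values in $[0,1]$. Its mean over uniform $m$ is $\|\sE g\|_2^2\le u$. Let $w_j=\sum_{|A|=j}\|\hat g(A)\|_2^2$, so that $\sum_jw_j\le1$. A scalar polynomial $P$ of degree $j$ satisfies $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $q\ge2$ \cite[Chapter 9]{OD}. With H\"older's inequality this gives
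\[
w_j=2^{-\ell}\sum_m\Phi(m)\sum_{|A|=j}\chi_A(m)\le u^{1-1/q}\big((q-1)\ell\big)^{j/2}.
\]
We have $u\to0$ and $u=\ell^{-\beta+o(1)}$. Choosing $q$ large shows that $w_j\to0$ for all $j\le2t-2$.

For every $x\in[-1,1]$, the sum $\sum_jw_jx^j$ is an average of $\Phi$ and hence non-negative. At $x=-\varepsilon$ this yields $w_{2t-1}\le\varepsilon+o(1)$, so $w_{2t-1}\to0$ as well. Finally, Helstrom's formula and \eqref{eq:Aud} give
\[
2e_2=\bE\,\tau(f\wedge f_{M_1\oplus M_2})\le\bE\,\Phi(M_1\oplus M_2)+o(1)=\sum_jw_j\lambda^j+o(1)\le\lambda^{2t}+o(1).\qedhere
\]
\end{proof}

\begin{remark}
We have not determined the exact limit for fixed $K$, nor the shape of the transition inside the windows $c_\ell=\ell^{-t+o(1)}$ at positive integers $t$. Larger alphabets and sources with memory are also not treated here.
\end{remark}

\end{document}
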